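\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Secrecy Capacity of the Classical-Quantum Arbitrarily Varying Wiretap Channel with State Information at the Transmitter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, by a regularized formula, the secrecy capacity of every finite classical-quantum arbitrarily varying wiretap channel whose transmitter observes the states through a finite memoryless classical channel. The observation may be non-causal, causal or strictly causal, and no shared randomness is used. With perfect causal or non-causal state information, the capacity is positive exactly when every single state has positive secrecy capacity.
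\end{abstract}

\section{Introduction}

In an arbitrarily varying channel, a model due to Blackwell, Breiman, and Thomasian \cite{BBT}, a jammer selects a state for each symbol. Ahlswede \cite{A78} showed that its capacity is either zero or the capacity with shared randomness. Ericson \cite{Er} and Csisz\'ar and Narayan \cite{CN} identified symmetrizability as the condition for zero. In Wyner's wiretap channel \cite{Wy} the message must be hidden from a second receiver. Classical channels with both adversaries are treated by Wiese, N\"otzel, and Boche \cite{WNB} and by Goldfeld, Cuff, and Permuter \cite{GCP}.

For channels with classical input and quantum output, the jamming problem was solved by Ahlswede and Blinovsky \cite{AB}, and the wiretap problem by Devetak \cite{De} and by N.~Cai, Winter, and Yeung \cite{CWY}. Blinovsky and M.~Cai \cite{BC} combined the two. In their model, input $x$ and state $t$ give the legal receiver a density operator $\rho_{x,t}$ and the wiretapper a density operator $\sigma_{x,t}$. Their main theorem gives lower bounds on the secrecy capacity without and with channel state information (CSI) at the transmitter. For a non-symmetrizable channel with perfect non-causal CSI, the bound can be written as
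\begin{equation}\label{old}
C_{CSI}\ge\min_{Q,Q'}\max_P\Big(\chi(P,\{\rho_x^Q\})-\sum_tQ'(t)\,\chi(P,\{\sigma_{x,t}\})\Big),
\qquad \rho^Q_x=\sum_tQ(t)\rho_{x,t}.
\end{equation}

The case without CSI has since been settled by Boche, M.~Cai, Deppe, and N\"otzel \cite{BCDN1,BCDN2,BCDN3}, who proved a dichotomy and a regularized capacity formula. To our knowledge the capacity with CSI has remained undetermined. The closest results have no wiretapper. Ahlswede \cite{A86} solved the classical problem with perfect non-causal CSI. Pereg and Steinberg \cite{PS} studied causal CSI, and Budkuley and Jaggi \cite{BJ} noisy CSI with shared randomness. Boche, N.~Cai, and N\"otzel \cite{BCN} treated quantum outputs with random states.

We consider a transmitter who sees the states through an arbitrary finite channel $K$, in one of three scenarios: non-causally, causally, or strictly causally. Theorem~\ref{main} gives the secrecy capacity in all three. It is zero under a single-letter condition which we call $K$-symmetrizability, and otherwise it is a regularized expression involving only i.i.d.\ jammers. Below capacity, the maximal error and the leakage decay exponentially. For trivial $K$ we recover the known capacity without CSI. For other $K$ we obtain three consequences.
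\begin{itemize}
\item If the rows of $K$ are linearly independent, no symmetrizability hypothesis is needed. The rate in (\ref{old}) is then achievable even with very noisy, strictly causal CSI.
\item With perfect causal or non-causal CSI, the capacity is positive if and only if each state has positive secrecy capacity.
\item With perfect non-causal CSI and a legal output that is a classical function of input and state, the capacity has a single-letter form for every quantum wiretapper.
\end{itemize}
We also give a non-symmetrizable channel for which the right side of (\ref{old}) is $0$ and the capacity is $1$.

As in \cite{BC}, the jammer knows the code but observes nothing during transmission. The general formula is not single-letter, and regularization is already needed in the usual formula for a single state \cite{TBR}.

\section{Definitions}

Let $\mathcal X$, $\mathcal A$ and $\Theta=\{1,\dots,T\}$ be finite sets, and let $\mathcal Q$ be the set of distributions on $\Theta$. The channel is a family $\mathcal W=\{(\rho_{x,t},\sigma_{x,t}):x\in\mathcal X,t\in\Theta\}$ of pairs of density operators on $\mathbb C^d$. Logarithms have base $2$, $S$ is the von Neumann entropy, and
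\[\chi(P,\{\rho_u\})=S\Big(\sum_uP(u)\rho_u\Big)-\sum_uP(u)S(\rho_u).\]
We write $\E_Q$ for the average over state sequences that are i.i.d.\ according to $Q$.

In state $t$ the transmitter observes $a\in\mathcal A$ with probability $K(a|t)$, independently for each symbol. Perfect CSI means that $K$ is the identity, and no CSI means $|\mathcal A|=1$.

A \emph{strategy} of length $n$ is a map $e=(e_1,\dots,e_n):\mathcal A^n\to\mathcal X^n$. In the non-causal scenario all strategies are admissible. In the causal scenario $e_i$ may depend only on $a_1,\dots,a_i$, and in the strictly causal scenario only on $a_1,\dots,a_{i-1}$. We fix one scenario. Put
\[\rho_{e,t^n}=\sum_{a^n}\bigotimes_{i=1}^nK(a_i|t_i)\,\rho_{e_i(a^n),t_i},\]
and define $\sigma_{e,t^n}$ in the same way. An \emph{encoder} on a finite set $\mathcal U$ assigns to each $u$ a distribution on admissible strategies. Averaging over this distribution gives states $\rho_{u,t^n}$ and $\sigma_{u,t^n}$. We put $\rho_u^Q=\E_Q\,\rho_{u,t^n}$. Thus the transmitter may use private randomness, as in the proof in \cite{BC} and in \cite{BCDN2,BCDN3}.

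A \emph{code} $C$ is an encoder on $\{1,\dots,J\}$ together with a measurement $\{D_j\}$. With $W$ uniform on the messages, let
\[P_e(C,t^n)=1-\frac1J\sum_j\tr(\rho_{j,t^n}D_j),\qquad \chi(C,t^n)=\chi(W,\{\sigma_{j,t^n}\}).\]
A rate $R$ is \emph{achievable} if for every $\epsilon>0$ and all large $n$ some code has $\log J\ge n(R-\epsilon)$, and $P_e(C,t^n)\le\epsilon$ and $\chi(C,t^n)\le n\epsilon$ for all $t^n$. The supremum of these rates is the secrecy capacity $C_K(\mathcal W)$. For perfect non-causal CSI this is $C_{CSI}$.

A rate $R$ is \emph{strongly achievable} if for some $c>0$ and all large $n$ some code has $J\ge2^{nR}$ and
\[1-\tr(\rho_{j,t^n}D_j)\le2^{-cn},\qquad\|\sigma_{j,t^n}-\sigma_{j',t^n}\|_1\le2^{-cn}\qquad\text{for all }j,j',t^n.\]

We call $\mathcal W$ \emph{$K$-symmetrizable} if there are distributions $\tau(\cdot,\cdot|x)$ on $\Theta\times\mathcal A$ such that for all $x,x'\in\mathcal X$ and $a,b\in\mathcal A$,
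\begin{equation}\label{sym}
\sum_t\tau(t,b|x')K(a|t)\,\rho_{x,t}=\sum_t\tau(t,a|x)K(b|t)\,\rho_{x',t}.
\end{equation}
For $|\mathcal A|=1$ this is symmetrizability in the sense of \cite{AB}. For deterministic $K$ it is related to the cis- and trans-symmetrizability of \cite{CSBDP}.

An \emph{ensemble} $\mathcal E$ of length $n$ is an encoder on a finite set $\mathcal U$ together with a distribution $P$ on $\mathcal U$. Put
\[\chi_B(\mathcal E,Q)=\chi(P,\{\rho_u^Q\}),\qquad\chi_E(\mathcal E,Q)=\E_Q\,\chi(P,\{\sigma_{u,t^n}\}).\]
Let $QK$ be the distribution of the observation under $Q$, and let $[Q]=\{Q'\in\mathcal Q:Q'K=QK\}$. Define
\begin{equation}\label{F}
F(Q)=\sup_{n}\frac1n\sup_{\mathcal E\text{ of length }n}\Big(\min_{Q'\in[Q]}\chi_B(\mathcal E,Q')-\max_{Q''\in[Q]}\chi_E(\mathcal E,Q'')\Big).
\end{equation}
Clearly $0\le F\le\log d$. Product ensembles show that the inner supremum is superadditive in $n$, so the outer supremum is a limit. The bracket is lower semicontinuous in $Q$, because the relation $Q'\in[Q]$ is closed and $\mathcal Q$ is compact. Hence $F$ attains its minimum.

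We use five known facts. A bar denotes the average of a family of states under $P$.

\smallskip\noindent(F1) For states $\sigma_1,\dots,\sigma_J,\xi$ in dimension $D$, the Fannes--Audenaert inequality \cite{Au} gives
\[\chi(W,\{\sigma_j\})\le\frac{\log D}J\sum_j\|\sigma_j-\xi\|_1+2.\]

\noindent(F2) \cite{HN} Let $0\le\Lambda_u\le1$, and draw $M$ codewords independently from $P$. There is a decoder, depending only on the codewords and the $\Lambda_u$, whose expected average error on any channel $u\mapsto\rho_u$ is at most
\[\sum_uP(u)\big[2\tr\rho_u(1-\Lambda_u)+4M\tr\bar\rho\,\Lambda_u\big].\]

\noindent(F3) \cite{Ch} If $A,B\ge0$, $0<\alpha<1$, and $\Pi$ projects onto the positive part of $A-B$, then $\tr A(1-\Pi)+\tr B\Pi\le\tr A^\alpha B^{1-\alpha}$.

\smallskip\noindent(F4) (cf.\ \cite{MH}) The R\'enyi information
\[I_\alpha=\frac\alpha{\alpha-1}\log\tr\Big(\sum_uP(u)\rho_u^\alpha\Big)^{1/\alpha}\]
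is additive for products and increases to $\chi(P,\{\rho_u\})$ as $\alpha\uparrow1$.

\smallskip\noindent(F5) \cite[Theorem 1]{CG} For $1<\beta<2$ let $I'_\beta=\frac1{\beta-1}\log\sum_uP(u)\tr\sigma_u^\beta\bar\sigma^{1-\beta}$. If $u_1,\dots,u_L$ are drawn independently from $P$, then
\[\E\Big\|\frac1L\sum_l\sigma_{u_l}-\bar\sigma\Big\|_1\le2\cdot2^{-\frac{\beta-1}\beta(\log L-I'_\beta)}.\]
The cited theorem has the sandwiched R\'enyi information, which is at most $I'_\beta$. The quantity $I'_\beta$ is additive for products and tends to $\chi(P,\{\sigma_u\})$ as $\beta\downarrow1$.

\section{Main Result}

\begin{theorem}\label{main}
Let $\mathcal W$ and $K$ be as in Section 2, with non-causal, causal or strictly causal CSI. If $\mathcal W$ is not $K$-symmetrizable, then
\begin{equation}\label{cap}
C_K(\mathcal W)=\min_{Q\in\mathcal Q}F(Q),
\end{equation}
and every smaller rate is strongly achievable. If $\mathcal W$ is $K$-symmetrizable, then
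\begin{equation}\label{zero}
C_K(\mathcal W)=0.
\end{equation}
\end{theorem}

\begin{proof}
We start with the direct part of (\ref{cap}). Assume that $\mathcal W$ is not $K$-symmetrizable. We may assume $\min F>0$, and we fix $0<R<R'<\min F$ and $0<\epsilon<1/10$.

Step 1 builds a reliable code with no secrecy, and Step 2 a secret code for i.i.d.\ states. Step 3 passes to arbitrary states. It replaces the random permutations of \cite{A86}, which would violate causality. Step 4 makes error and leakage exponentially small.

\medskip\noindent\textbf{Step 1: a public code.}

\begin{lemma}\label{public}
Under these assumptions there are $\kappa\in\mathbb N$ and codes of length $\kappa k$ with $2^k$ messages whose error, maximized over messages and state sequences, tends to $0$ as $k\to\infty$.
\end{lemma}

The transmitter first sends random symbols. She then uses a list code to report her message, those symbols, and her observations. The receiver compares the listed reports in pairs, in the spirit of the decoder of \cite{CN}.

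\begin{proof}
Let $\mathcal S$ be the set of admissible strategies of length one. We claim that for every $Q$ the map $s\mapsto\rho_s^Q$ on $\mathcal S$ is not constant. Suppose it is constant, and put $B_{a,x}=\sum_tQ(t)K(a|t)\rho_{x,t}$. For a strategy $e$ of any length,
\[\rho_e^Q=\sum_{a^n}\bigotimes_iB_{a_i,e_i(a^n)}.\]
In the non-causal and causal scenarios, $\mathcal S$ contains all maps $\mathcal A\to\mathcal X$. So $B_{a,x}$ does not depend on $x$, and $\rho_e^Q$ does not depend on $e$. In the strictly causal scenario, $\sum_aB_{a,x}$ does not depend on $x$, and summing over $a_n,a_{n-1},\dots$ in turn gives the same conclusion. Thus $F(Q)=0$, a contradiction. In particular $|\mathcal X|\ge2$.

The receiver applies an informationally complete measurement $\{M_y\}$ with finitely many outcomes to each output. Put $V(y|s,t)=\tr(\rho_{s,t}M_y)$.

\emph{Two test functions.} The arrays $\big(\sum_tQ(t)V(y|s,t)\big)_{s,y}$, $Q\in\mathcal Q$, form a compact convex set. By the claim, it misses the subspace of arrays that do not depend on $s$. Separation gives $\theta>0$ and a function $g$ with $|g|\le1$ such that
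\begin{equation}\label{g}
\sum_sg(s,y)=0\ \ \text{for all }y,\qquad\frac1{|\mathcal S|}\sum_{s,y}V(y|s,t)g(s,y)\ge4\theta\ \ \text{for all }t.
\end{equation}

Next let $\mathcal V=\mathcal A\times\mathcal X$. For $v=(a,x)$ put $p_t(v,y)=K(a|t)\tr(\rho_{x,t}M_y)/|\mathcal X|$. For a distribution $\mu$ on $\Theta\times\mathcal V$ put
\[\Phi_\mu(v,v',y)=\sum_t\mu(t,v')\,p_t(v,y).\]
Suppose $\Phi_\mu$ is symmetric in $v,v'$. Then $v$ and $v'$ have the same marginal distribution under $\Phi_\mu$, so the $\mathcal X$-marginal of $\mu$ is uniform. Hence $\tau(t,b|x')=|\mathcal X|\,\mu(t,(b,x'))$ is a distribution for each $x'$. By informational completeness it satisfies (\ref{sym}), contrary to assumption.

So the compact convex set $\{\Phi_\mu\}$ misses the subspace of symmetric arrays. A separating functional is orthogonal to that subspace. After decreasing $\theta$ if necessary, we obtain $f$ with $|f|\le1$ and
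\begin{equation}\label{f}
f(v,v',y)=-f(v',v,y),\qquad\sum_{v,y}p_t(v,y)f(v,v',y)\ge\theta\ \ \text{for all }t,v'.
\end{equation}

\emph{The list code.} Let $\mathcal M=\{1,\dots,2^k\}\times\mathcal V^k$ and $m=(\kappa-1)k$, with $\kappa$ so large that $|\mathcal M|\le e^{m\theta^2/8}$. Draw $s_i(w)\in\mathcal S$ uniformly and independently for $w\in\mathcal M$ and $i\le m$. For a state sequence $t^m$ put
\[H(w,w')=\frac1m\sum_{i=1}^m\sum_yV(y|s_i(w),t_i)\,g(s_i(w'),y).\]
Call $(w,w')$ \emph{bad} if $w=w'$ and $H<3\theta$, or if $w\ne w'$ and $H>\theta$. By (\ref{g}), the mean of $H$ is at least $4\theta$ in the first case and $0$ in the second. By Hoeffding's inequality, a given pair is bad with probability at most $e^{-m\theta^2/2}$.

Pairs with disjoint underlying sets are bad independently. The probability that some $t^m$ has $\lambda$ disjoint bad pairs is therefore at most
\[T^m\big(|\mathcal M|^2e^{-m\theta^2/2}\big)^\lambda\le T^me^{-\lambda m\theta^2/4}.\]
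This is less than $1$ for a fixed integer $\lambda>4\theta^{-2}\ln T$. Fix a codebook for which the event does not occur. Let $\mathcal B(t^m)$ be the union of a maximal family of disjoint bad pairs. Then $|\mathcal B(t^m)|\le2\lambda$, and every bad pair meets $\mathcal B(t^m)$.

To send $w$, the transmitter applies the strategies $s_1(w),\dots,s_m(w)$. The receiver lists all $w'$ with $\frac1m\sum_ig(s_i(w'),y_i)\ge2\theta$. If $w\notin\mathcal B(t^m)$, Hoeffding's inequality shows that
\begin{equation}\label{list}
w\in\text{list}\subseteq\{w\}\cup\mathcal B(t^m)
\end{equation}
except with probability at most $|\mathcal M|e^{-m\theta^2/2}\le e^{-3m\theta^2/8}$.

\emph{The public code.} To send $j$, the transmitter sends $k$ independent uniform symbols $x_i$ and records $v_i=(a_i,x_i)$. She then sends $w=(j,v^k)$ with the list code. This is admissible in the given scenario.

Let $y^k$ be the outcomes in the first part. Say that $(j,v^k)$ \emph{beats} $(j',v'^k)$ if $\sum_{i\le k}f(v_i,v_i',y_i)>0$. By antisymmetry, at most one element of the list beats all the others. The receiver outputs its message if there is one.

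Fix $j$ and the whole state sequence, and let $\mathcal B$ be the set belonging to its second part. This set is not random. Since $x^k$ is uniform, $w\in\mathcal B$ with probability at most $2\lambda|\mathcal X|^{-k}$. The pairs $(v_i,y_i)$ are independent with laws $p_{t_i}$. By (\ref{f}), $w$ fails to beat a given element of $\mathcal B$ with probability at most $e^{-k\theta^2/2}$. Together with (\ref{list}), the error is at most
\[2\lambda|\mathcal X|^{-k}+e^{-3m\theta^2/8}+2\lambda e^{-k\theta^2/2}.\qedhere\]
\end{proof}

\noindent\textbf{Step 2: one code for all i.i.d.\ jammers.}
The next lemma is a form of compound channel coding, cf.\ \cite{BB,BCCD}. We include a proof of the version we need.

\begin{lemma}\label{compound}
Let $\mathcal R\subseteq\mathcal Q$ be nonempty and compact, and let $\mathcal E$ be an ensemble of length $k$ with
\[\min_{Q\in\mathcal R}\chi_B(\mathcal E,Q)-\max_{Q\in\mathcal R}\chi_E(\mathcal E,Q)>kR'.\]
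For every $\epsilon'>0$, all large $m$ and all $J\le2^{mkR'}$, there is a code $C$ of length $mk$ with $J$ messages such that for all $Q\in\mathcal R$,
\[\E_QP_e(C,t^{mk})\le\epsilon',\qquad\E_Q\chi(C,t^{mk})\le\epsilon'mk.\]
\end{lemma}

\begin{proof}
Choose $r,\delta>0$ with $\max\chi_E<r-\delta$ and $r+kR'+3\delta<\min\chi_B$. Let $\mathcal R_m\subseteq\mathcal R$ be an $m^{-2}$-net in $\ell_1$-distance, of size polynomial in $m$. Put $L=\lceil2^{mr}\rceil$, and draw $JL$ words $\mathbf u_{j,l}$ independently from $P^m$. To send $j$, choose $l$ uniformly and apply the encoder of $\mathcal E$ to the successive letters of $\mathbf u_{j,l}$.

By (F4) and Dini's theorem, there is $\alpha<1$ such that the channel $u\mapsto\rho_u^Q$ has $I_\alpha\ge r+kR'+3\delta$ for all $Q\in\mathcal R$. Put
\[\gamma=2^{m(r+kR'+2\delta)},\qquad\eta=2^{-m\delta},\qquad\xi=\frac1{|\mathcal R_m|}\sum_{Q\in\mathcal R_m}(\bar\rho^Q)^{\otimes m}.\]
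Let $\Pi_{Q,\mathbf u}$ project onto the positive part of $\rho_{\mathbf u}^Q-\gamma\xi$. By (F3) and H\"older's inequality,
\[\sum_{\mathbf u}P^m(\mathbf u)\big[\tr\rho^Q_{\mathbf u}(1-\Pi_{Q,\mathbf u})+\gamma\tr\xi\Pi_{Q,\mathbf u}\big]\le\gamma^{1-\alpha}2^{-(1-\alpha)mI_\alpha}\le\eta^{1-\alpha}.\]
Let $A_{\mathbf u}=\sum_{Q\in\mathcal R_m}\Pi_{Q,\mathbf u}$ and $\Lambda_{\mathbf u}=A_{\mathbf u}(A_{\mathbf u}+\eta)^{-1}$. Since $z/(z+\eta)$ is operator monotone, for $Q\in\mathcal R_m$ we have
\[\Pi_{Q,\mathbf u}/(1+\eta)\le\Lambda_{\mathbf u}\le A_{\mathbf u}/\eta.\]
Also $(\bar\rho^Q)^{\otimes m}\le|\mathcal R_m|\,\xi$. By (F2), a single decoder has, for each $Q\in\mathcal R_m$, expected error at most
\[2(\eta^{1-\alpha}+\eta)+\frac{4JL|\mathcal R_m|^2}{\gamma\eta}\le2(\eta^{1-\alpha}+\eta)+8|\mathcal R_m|^2\eta.\]

For secrecy, consider the channel $u\mapsto\sum_{t^k}Q^k(t^k)|t^k\rangle\langle t^k|\otimes\sigma_{u,t^k}$. Its Holevo quantity is $\chi_E(\mathcal E,Q)$, and
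\[I'_\beta=\frac1{\beta-1}\log\sum_{t^k}Q^k(t^k)\sum_uP(u)\tr\sigma_{u,t^k}^\beta\bar\sigma_{t^k}^{1-\beta}.\]
The inner sums are finitely many smooth functions of $\beta$, each equal to $1$ at $\beta=1$. So $I'_\beta\to\chi_E(\mathcal E,Q)$ uniformly in $Q$, and we can fix $\beta$ with $I'_\beta\le r-\delta$ on $\mathcal R$. By (F5), the expectation over the codebook of
\[\E_Q\,\frac1J\sum_j\|\sigma_{j,t^{mk}}-\bar\sigma_{t^{mk}}\|_1\]
is at most $2\eta^{(\beta-1)/\beta}$. Here $\bar\sigma_{t^{mk}}$ is the average output under $P^m$.

The sum of these errors and distances over $\mathcal R_m$ has expectation $o(1)$. Fix a codebook for which the sum is $o(1)$. Replacing $Q\in\mathcal R$ by a nearest net point changes $Q^{mk}$ by at most $k/m$ in $\ell_1$-distance. Both quantities are therefore $o(1)$ uniformly on $\mathcal R$, and (F1) finishes the proof.
\end{proof}

For each $Q_0$, choose an ensemble for which the bracket in (\ref{F}) at $Q_0$ exceeds $R'$ times its length. The compact sets $\{Q:\|QK-Q_0K\|_1\le3r\}$ decrease to $[Q_0]$ as $r\downarrow0$. By continuity, one of them with $r>0$ satisfies the hypothesis of Lemma~\ref{compound}. By compactness there are finitely many triples $(Q_\nu,r_\nu,\mathcal E_\nu)$ such that the sets $\{Q:\|QK-Q_\nu K\|_1<r_\nu\}$ cover $\mathcal Q$, and Lemma~\ref{compound} applies to $\mathcal E_\nu$ and
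\[\mathcal R_\nu=\{Q:\|QK-Q_\nu K\|_1\le3r_\nu\}.\]

We build a code $C$ of length $N$ with $J=\lceil2^{NR}\rceil$ messages in three consecutive parts.
\begin{enumerate}
\item The transmitter sends $\lceil\sqrt N\rceil$ fixed symbols and forms the empirical distribution $\hat G$ of her observations. She takes the least $\nu$ with $\|\hat G-Q_\nu K\|_1\le2r_\nu$, or $\nu=1$ if there is none.
\item She sends $\nu$ by Lemma~\ref{public}, with $k=\lceil\sqrt N\rceil$.
\item In the remaining $N-O(\sqrt N)$ positions she uses the longest code for $(\mathcal E_\nu,\mathcal R_\nu)$ from Lemma~\ref{compound} that fits, padded with fixed symbols. For large $N$ it can carry $J$ messages, since $R<R'$.
\end{enumerate}

Under i.i.d.\ states, $\|\hat G-QK\|_1\le\min_\nu r_\nu$ with probability $1-o(1)$, uniformly in $Q$. In that event the chosen $\nu$ satisfies $Q\in\mathcal R_\nu$. The index $\nu$ is independent of the message and of the states in the third part. Giving $\nu$ to the wiretapper cannot decrease the leakage. Given $\nu$ and the states, his outputs in the first two parts are independent of the message and of the third part. Hence, for large $N$, the function
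\[\Delta(t^N)=P_e(C,t^N)+\frac{\chi(C,t^N)}{\log J}\in[0,2]\]
satisfies
\begin{equation}\label{inner}
\E_Q\,\Delta(t^N)\le\epsilon\qquad\text{for every }Q\in\mathcal Q.
\end{equation}
Fix such an $N$, large enough that $J^\epsilon\ge4$. Identify the messages with $\mathbb Z_J$.

\medskip\noindent\textbf{Step 3: interleaving at a random time scale.}
At most scales, neighbouring segments of any sequence have almost the same empirical distribution on average. This observation is due to Drucker \cite{Dr} and to Feige, Koren, and Tennenholtz \cite{FKT}. We use it to make the states seen by $C$ almost i.i.d.

Let $n=N^h$ and $\ell=N^{h-1}$. Label $n$ positions by $\mathbb Z_N^h$ in lexicographic order. Choose $r$ uniformly in $\{1,\dots,h\}$, and then choose $\pi_0,\dots,\pi_{N-1}$ independently and uniformly in $\mathbb Z_N^{h-r}$. For $z\in\mathbb Z_N^{r-1}$ and $w\in\mathbb Z_N^{h-r}$, the \emph{lane} $(z,w)$ consists of the positions
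\[(z,i,w+\pi_i),\qquad i=0,\dots,N-1.\]
The $\ell$ lanes partition the positions, and each lane is increasing in time.

Fix $t^n$. Let $t[z,w]\in\Theta^N$ be its restriction to a lane. Let $Q_z$ be the empirical distribution of the states at the positions with prefix $z$. Given $r$, the word $t[z,w]$ has law $\prod_iQ_{zi}$. By (\ref{inner}),
\[\E\big[\Delta(t[z,w])\,\big|\,r\big]\le\epsilon+\sum_i\|Q_{zi}-Q_z\|_1.\]
Let $Z^r$ be the prefix of length $r$ of a uniformly chosen position. Then $(Q_{Z^r})_{r=0}^h$ is a martingale in the probability simplex. Its increments are orthogonal, so
\[\sum_{r=1}^h\E\|Q_{Z^r}-Q_{Z^{r-1}}\|_2^2\le1.\]
Averaging over the lanes and over $r$, and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{lanes}
\E\,\frac1\ell\sum_{(z,w)}\Delta(t[z,w])\le\epsilon+N\sqrt{T/h}\qquad\text{for every }t^n.
\end{equation}

We now define a \emph{block}, which carries a vector $\mathbf j\in\mathbb Z_J^\ell$ with one coordinate per lane. The transmitter privately draws a seed consisting of $r$, the $\pi_i$, and an independent uniform $j_0\in\mathbb Z_J$. She sends the seed by Lemma~\ref{public}. On each lane she then runs an independent copy of $C$, whose message is the corresponding coordinate of $\mathbf j$ plus $j_0$. Since the lanes are increasing, this encoder is admissible. The receiver decodes the seed, decodes each lane, and subtracts $j_0$.

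The seed has at most $hn^NJ$ values, so we use Lemma~\ref{public} with $k=\lceil\log(hn^NJ)\rceil$. The block has length $n'=n+O(h)$. For $h$ large we have $n/n'\ge1-\epsilon$, and the following hold for every state sequence of length $n'$.
\begin{itemize}
\item[(a)] For every $\mathbf j$, the expected number of wrongly decoded coordinates is at most $2\epsilon\ell$.
\item[(b)] For uniform $\mathbf j$, the wiretapper's Holevo quantity is at most $2\epsilon\ell\log J$.
\end{itemize}
For (a), note that $j_0$ makes the message on each lane uniform and independent of $r$ and the $\pi_i$. Then use (\ref{lanes}) and add the probability that the seed is decoded wrongly. For (b), give the seed to the wiretapper. Conditioned on it, the lanes are independent and their Holevo quantities add, so (\ref{lanes}) applies again. Fix such an $h$.

\medskip\noindent\textbf{Step 4: the outer code.}
Use $m$ consecutive blocks with independent private randomness, and put
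\[D=m\ell,\qquad L=\lceil J^{3\epsilon D}\rceil,\qquad M=\lfloor J^{(1-10\epsilon)D}\rfloor.\]
Draw $M$ bins of $L$ words each, all independent and uniform in $\mathbb Z_J^D$. A message is a bin, and the transmitter sends a uniformly chosen word from it. The receiver decodes the blocks and takes the nearest word in Hamming distance.

Call a word \emph{crowded} if another of the drawn words lies within distance $6\epsilon D$. This has probability at most
\[ML\cdot2^DJ^{6\epsilon D}J^{-D}\le2\cdot2^DJ^{-\epsilon D}\le2\cdot2^{-D}.\]
By Markov's inequality, with probability at least $1/2$ the fraction of crowded words is at most $4\cdot2^{-D}$. Then at least half of the bins have a crowded fraction of at most $8\cdot2^{-D}$. We keep those bins.

For a fixed word and state sequence, the blocks are decoded independently. By (a) and Hoeffding's inequality, more than $3\epsilon D$ coordinates are wrong with probability at most $e^{-2\epsilon^2m}$. So every retained message has error at most $8\cdot2^{-D}+e^{-2\epsilon^2m}$, for every state sequence.

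A block has finitely many state sequences. By (b), we can fix $\beta$ such that for each of them the wiretapper's block channel with uniform input has $I'_\beta\le\frac52\epsilon\ell\log J$. Fix a bin and a state sequence of length $mn'$. Let $X$ be the trace-norm distance between the wiretapper's state for this bin and his state for a uniform word of $\mathbb Z_J^D$. By (F5),
\[\E X\le2J^{-\epsilon D(\beta-1)/(2\beta)}.\]
Changing one word changes $X$ by at most $2/L$. McDiarmid's inequality therefore gives
\[\Pr\{X>\E X+L^{-1/4}\}\le e^{-\sqrt L/2}.\]
This is doubly exponentially small in $m$. As in \cite{BC,GCP}, it survives a union bound over all $MT^{mn'}$ pairs of a bin and a state sequence.

For large $m$, one codebook thus has both exponentially small maximal error and exponentially small distances. Other lengths are handled by padding with fixed symbols. The rate tends to
\[(1-10\epsilon)\frac{\ell\log J}{n'}\ge(1-10\epsilon)(1-\epsilon)R.\]
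Since $\epsilon$ and $R<\min F$ were arbitrary, the direct part is proved.

\medskip\noindent\textbf{The converse in (\ref{cap}).}
Suppose a code has $P_e(C,t^n)\le\epsilon$ and $\chi(C,t^n)\le n\epsilon$ for all $t^n$. Regard it as an ensemble $\mathcal E$ with uniform $P$. By Fano's inequality and the Holevo bound, for all $Q',Q''$,
\begin{equation}\label{fano}
\chi_B(\mathcal E,Q')\ge(1-\epsilon)\log J-1,\qquad\chi_E(\mathcal E,Q'')\le n\epsilon.
\end{equation}
Hence $nF(Q)\ge(1-\epsilon)\log J-1-n\epsilon$ for every $Q$, and $C_K(\mathcal W)\le\min F$.

\medskip\noindent\textbf{Proof of (\ref{zero}).}
We extend Ericson's argument \cite{Er} by letting the jammer simulate the observations as well as the codeword. Let $\tau$ satisfy (\ref{sym}). Taking the trace and summing over $a$ shows that $G(b)=\sum_t\tau(t,b|x')$ does not depend on $x'$. For a message $j'$ put
\[q_{j'}(t^n)=\E_{e'}\sum_{b^n}\prod_i\tau\big(t_i,b_i\,|\,e'_i(b^n)\big),\]
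where the strategy $e'$ is drawn from the encoder for $j'$. Summing over $t^n$ gives $\sum_{b^n}G^n(b^n)=1$. So $q_{j'}$ is a distribution, even in the non-causal scenario.

If $j$ is sent and the states follow $q_{j'}$, the receiver holds
\[\omega_{j,j'}=\E_{e,e'}\sum_{a^n,b^n}\bigotimes_i\Big(\sum_t\tau\big(t,b_i\,|\,e_i'(b^n)\big)K(a_i|t)\,\rho_{e_i(a^n),t}\Big),\]
where $e$ is drawn independently from the encoder for $j$. By (\ref{sym}), $\omega_{j,j'}=\omega_{j',j}$. Thus $\tr\omega_{j,j'}D_j+\tr\omega_{j',j}D_{j'}\le1$ for $j\ne j'$, and
\[\frac1{J^2}\sum_{j,j'}\tr\omega_{j,j'}D_j\le\frac{J+1}{2J}.\]
For $J\ge2$, some $t^n$ therefore has $P_e(C,t^n)\ge1/4$.
\end{proof}

The first corollary contains (\ref{old}) and removes its symmetrizability hypothesis.

\begin{corollary}\label{ident}
Suppose the vectors $K(\cdot|t)$, $t\in\Theta$, are linearly independent, as they are for perfect CSI. Then for every $\mathcal W$ and in each scenario,
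\begin{align*}
C_K(\mathcal W)&=\min_Q\lim_{n\to\infty}\frac1n\sup_{\mathcal E\text{ of length }n}\big(\chi_B(\mathcal E,Q)-\chi_E(\mathcal E,Q)\big)\\
&\ge\min_Q\max_P\Big(\chi(P,\{\rho_x^Q\})-\sum_tQ(t)\,\chi(P,\{\sigma_{x,t}\})\Big).
\end{align*}
\end{corollary}

\begin{proof}
Here $[Q]=\{Q\}$, so the first expression is $\min F$. Constant strategies of length one give the inequality. It remains to show that $\min F=0$ if $\mathcal W$ is $K$-symmetrizable.

Choose real vectors $\varphi_t$ with $\sum_a\varphi_t(a)K(a|t')=\delta_{t,t'}$, and put $c(t',t|x)=\sum_a\tau(t',a|x)\varphi_t(a)$. Multiplying (\ref{sym}) by $\varphi_t(a)$ and summing over $a$ gives
\[\tau(t,b|x')\rho_{x,t}=\sum_{t'}c(t',t|x)K(b|t')\rho_{x',t'}.\]
In particular $c$ is not identically zero. Multiplying by $\varphi_{t'}(b)$ and summing over $b$ gives
\[c(t,t'|x')\rho_{x,t}=c(t',t|x)\rho_{x',t'}.\]
Take $t,t',x'$ with $c(t,t'|x')\neq0$. Comparing traces shows that the two coefficients agree, so $\rho_{x,t}=\rho_{x',t'}$ for all $x$. Hence $F$ vanishes at the point mass on $t$.
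\end{proof}

Let $C_t$ be the secrecy capacity of the memoryless wiretap channel $x\mapsto(\rho_{x,t},\sigma_{x,t})$. Let $C_0$ be the value of $C_K$ without a wiretapper, that is, with constant $\sigma_{x,t}$.

\begin{corollary}\label{pos}
For $T\ge2$ and perfect causal or non-causal CSI,
\[\frac{C_0}{C_0+\log T}\,\min_tC_t\le C_K(\mathcal W)\le\min_tC_t.\]
Moreover, $C_K(\mathcal W)>0$ if and only if $C_t>0$ for all $t$.
\end{corollary}

\begin{proof}
Constant state sequences give the upper bound. Suppose $\min_tC_t>0$. Then no map $x\mapsto\rho_{x,t}$ is constant, so $\rho_s^Q=\sum_tQ(t)\rho_{s(t),t}$ depends on $s\in\mathcal S$ for every $Q$. The uniform ensemble on $\mathcal S$ has a positive Holevo quantity that is continuous in $Q$. By Corollary~\ref{ident}, $C_0>0$. It therefore suffices to prove the lower bound.

Fix $Q$ and a small $\delta>0$. For each $t$ with $Q(t)>0$, take a wiretap code for state $t$ of length $\lfloor(1-\delta)kQ(t)\rfloor$ and rate at least $C_t-\delta$, with error $o(1)$ and leakage $o(k)$. Encode independent messages with these codes. Whenever state $t$ occurs among the first $k$ positions, send the next unsent letter of the codeword for $t$, or a fixed letter if there is none. Then send $t^k$ with a non-secret code of length $\lceil k\log T/(C_0-\delta)\rceil$ and vanishing maximal error, which exists by Theorem~\ref{main}.

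Under $Q$, all codewords are completed with probability $1-o(1)$. The receiver then locates and decodes them. For each state sequence, the wiretapper holds part of the outputs of the wiretap codes and a system independent of them and of the messages. His leakage is $o(k)$. As in (\ref{fano}),
\[F(Q)\ge\frac{(1-\delta)(\min_tC_t-\delta)}{1+\log T/(C_0-\delta)}.\]
Let $\delta\to0$ and apply Corollary~\ref{ident}.
\end{proof}

\begin{corollary}\label{single}
Suppose $\rho_{x,t}=|\phi(x,t)\rangle\langle\phi(x,t)|$, where $\phi$ takes values in a fixed orthonormal basis, and let the $\sigma_{x,t}$ be arbitrary. With perfect non-causal CSI,
\[C_{CSI}(\mathcal W)=\min_t\max_PS(Y|E)_{P,t},\]
where the conditional entropy is evaluated in the state $\sum_xP(x)\,\rho_{x,t}^Y\otimes\sigma_{x,t}^E$.
\end{corollary}

\begin{proof}
In the constant state $t$, every ensemble with index $U$ satisfies
\[I(U;Y^n)-I(U;E^n)\le I(U;Y^n|E^n)\le S(Y^n|E^n)\le\sum_iS(Y_i|E_i).\]
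The second inequality holds because $Y^n$ is classical, and the third by strong subadditivity. With Corollary~\ref{ident}, this gives the upper bound.

For the lower bound, fix $Q$ and a maximizer $P_t$ for each $t$. Let $(T_i,X_i)$ be i.i.d.\ with law $Q(t)P_t(x)$, and let $0<R<\sum_tQ(t)S(Y|E)_{P_t,t}$. Privacy amplification \cite{Re} gives maps $h_n$ into $\lceil2^{nR}\rceil$ values such that $U=h_n(Y^n)$ is, up to $o(1)$ in trace norm, uniform and independent of $(E^n,T^n)$.

Given $j$ and $t^n$, let the transmitter draw $x^n$ from the law of $X^n$ conditioned on $U=j$ and $T^n=t^n$, arbitrarily if this event has probability zero. For uniform $j$ and i.i.d.\ states, the law of $(j,t^n,x^n)$ is within $o(1)$ of that of $(U,T^n,X^n)$. The receiver recovers $j$ as $h_n(Y^n)$ with probability $1-o(1)$, and $\chi_E=o(n)$ by (F1). Thus $F(Q)\ge R$, and Corollary~\ref{ident} completes the proof.
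\end{proof}

We close with two examples with classical outputs.

First, let $x=(x',x'')\in\{0,1\}^2$ and $t\in\{0,1\}$. The receiver gets $(x'\oplus t,x'')$ and the wiretapper gets $x''$. The channel is not symmetrizable, since $x''$ arrives without noise. For uniform $Q$ the receiver learns only $x''$, so the right side of (\ref{old}) and the capacity without CSI are both $0$. With perfect CSI, even strictly causal, the transmitter can put message bits in $x'$ and the previous state in $x''$. The capacity is then $\min_tC_t=1$.

Second, let $x,t\in\{0,1\}$, let the receiver get the integer $x+t$, and let the wiretapper's output be constant. This channel is symmetrizable in the sense of \cite{AB}, so its capacity without CSI is $0$. No map $x\mapsto\rho_x^Q$ is constant, so by Corollary~\ref{ident} the capacity is positive in all three scenarios as soon as $K(\cdot|0)\ne K(\cdot|1)$. Thus the assertion of \cite{BC} that symmetrizability forces $C_{CSI}=0$ fails if the term is understood as in \cite{AB}. Condition (\ref{sym}) takes its place.

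\end{document}
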